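\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\vec#1{{\bf #1}}
\def\Tr#1{\mathrm{Tr}\left\{ #1 \right\}}
\def\Var{\mathrm{Var}}
\def\bG{{\bf G}}
\def\bGhat{\hat{\bf G}}
\def\bLam{\boldsymbol{\Lambda}}
\def\nt{{n_t}}
\def\nr{{n_r}}
\def\av{\int_{\mathbb T}}

\begin{document}

\title{On the Least Variance of the Mutual Information of Multipath MIMO Channels with a Given Delay Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The path delays of a Rayleigh MIMO channel leave its ergodic mutual information unchanged, but they reduce the variance. We ask how small the variance can be for a given delay spread. We consider independent Kronecker-correlated paths with integer delays, a frequency-independent input covariance, and the mutual information averaged over the band. For the large-array variance of Moustakas and Simon we prove a sharp lower bound over all channels with $N$ taps, in terms of angles that depend only on the narrowband statistics. When all paths have the same spatial correlation there is one angle $\Theta$, and the minimum is $-2N\log\cos(\Theta/N)$. The optimal power delay profile is unique and explicit, and it is not flat for $N\ge3$. For these channels we also find, at every SNR, the best constants in the uncertainty relations between the variance and the mean delay or the rms delay spread. For large square uncorrelated arrays in the high-SNR limit, the exponential profile is exactly optimal for its mean delay. Finally, for paths that have a common correlation at one end of the link and none at the other, the high-SNR values are the exact minimax variances over all finite array sizes and SNRs.
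\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} the work of \cite{Foschini,Telatar}, the mutual information of multi-antenna fading channels has been studied under increasingly realistic propagation models. For Rayleigh paths with resolvable delays, the ergodic mutual information is that of the narrowband channel obtained by adding the paths \cite{Bolcskei}. Its large-array form for correlated paths was derived by Moustakas and Simon \cite{MS}, proved in \cite{DL}, and recently extended to more general covariances \cite{Zhuang}.

Delay spread is therefore useful through its effect on the fluctuations. Barriac and Madhow \cite{Barriac} proposed a Gaussian approximation whose variance is proportional to the sum of the squared tap powers. With the replica method, Moustakas and Simon \cite{MS} obtained the large-array variance for arbitrary delays and path correlations. They evaluated it for flat and exponential power delay profiles, and found in an example that it increases when the correlation differs from path to path. Exact variances for finite uncorrelated arrays were given in \cite{McKay}.

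These works compute the variance of a given channel. To our knowledge, it has not been asked how small the variance can be when only the narrowband statistics and the delay spread are prescribed. In the quadratic approximation of \cite{Barriac} the answer for $N$ taps would be a flat profile and a reduction by the factor $N$. However, the variance in \cite{MS} is not quadratic in the profile. For square arrays at high SNR it diverges with one tap and stays finite with two.

In this paper we solve the extremal problem for the full variance. The narrowband variance can be written as $\sum_i h(\Theta_i)$, where
\begin{equation}\label{eq:h}
h(\theta)=-\log\cos^2\theta
\end{equation}
and the angles $\Theta_i$ are defined in section \ref{sec:variance}. If the paths have a common spatial correlation there is only one angle $\Theta$. We show that a delay profile divides $\Theta$ into nonnegative parts $\theta_k$, one for each tap, and that the wideband variance is $\sum_kh(\theta_k)$. The results are the following.
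\begin{itemize}
\item With $N$ taps and any path correlations, the large-array variance is at least $N\sum_ih(\Theta_i/N)$. With a common correlation exactly one profile attains this value (section \ref{sec:taps}).
\item With a common correlation, we find the best constants that bound the large-array variance from below in terms of the mean delay or the rms delay spread. At $\Theta=\pi/2$ they are $1$ and $\Gamma(3/4)^4/\pi$, and the exponential profile is the unique minimizer for each mean delay (sections \ref{sec:moments} and \ref{sec:exp}).
\item If the narrowband channel is spatially white, path-dependent correlations can never lower the large-array variance at a given profile. This explains the example in \cite{MS} (section \ref{sec:space}).
\item With a common correlation at one end and none at the other, the value at $\Theta=\pi/2$ is the supremum of the true variance over all array sizes, SNRs and correlations (section \ref{sec:finite}).
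\end{itemize}

Our main tool is known in other fields. It is the lattice factorization of lossless filters \cite{Vaidyanathan}, which is used to design magnetic resonance pulses \cite{Pauly} and is also called the $SU(2)$ nonlinear Fourier transform \cite{Tsai,AMT}. The sum rule in Lemma \ref{lem:lattice} is the nonlinear Plancherel identity of that theory. Our contribution is to apply it to the mutual information and to solve the resulting extremal problems under the constraint that tap powers be nonnegative.

\subsection{Outline}
Sections \ref{sec:model} and \ref{sec:mi} describe the channel and the statistics of its mutual information. Section \ref{sec:framework} develops the lattice representation, and section \ref{sec:results} applies it. Appendix \ref{app:variance} justifies the variance formula without replicas. Appendix \ref{app:sharp} constructs the profiles that show the constants to be sharp, and Appendix \ref{app:cov} computes a covariance needed for finite arrays.

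\subsection{Notation}
Matrices and vectors are bold, $\dagger$ is the conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A \emph{standard} matrix has independent ${\cal CN}(0,1)$ entries. Brackets $\langle\cdot\rangle$ denote expectation, and $\av$ is the normalized average over the circle $|z|=1$. Logarithms are natural. The function $h$ is increasing and strictly convex on $[0,\pi/2)$ and satisfies $h(\theta)\ge\theta^2$. We set $h(\pi/2)=\infty$.

\section{Multipath Channel Model}
\label{sec:model}

We use the tap-delay model of \cite{MS}, with $\nt$ transmit antennas, $\nr$ receive antennas, and the channel known at the receiver. There are $L$ paths with integer delays $m_l\ge0$, in units of the inverse bandwidth. Several paths may share a delay. The frequency response is
\begin{equation}\label{eq:channel}
\bGhat(z)=\frac1{\sqrt\nt}\sum_{l=1}^L z^{m_l}\,\vec R_l^{1/2}\vec Z_l\vec T_l^{1/2},
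\end{equation}
where the $\vec Z_l$ are independent standard matrices and $\vec R_l$, $\vec T_l$ are nonzero and positive semidefinite. The input covariance is fixed and independent of frequency. It is absorbed into $\vec T_l$, together with the SNR of the path. The channel \emph{has $N$ taps} if all $m_l\le N-1$. We call $\bG=\bGhat(1)$ the \emph{narrowband channel}. Every $\bGhat(z)$ with $|z|=1$ has the law of $\bG$.

A \emph{profile} is a probability vector $p=(p_m)_{m\ge0}$. Its generating function, mean delay and rms delay spread $\sigma$ are given by
\begin{gather*}
\hat p(z)=\sum_mp_mz^m,\qquad \mu=\sum_m mp_m,\\
\sigma^2=\sum_m(m-\mu)^2p_m .
\end{gather*}
The channel has a \emph{common correlation} and profile $p$ if
\begin{equation}\label{eq:common}
\bGhat(z)=\frac1{\sqrt\nt}\,\vec R^{1/2}\Big(\sum_m\sqrt{p_m}\,z^m\vec Z_m\Big)\vec T^{1/2}.
\end{equation}

\section{Wideband Mutual Information}
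\label{sec:mi}

The mutual information per unit bandwidth is
\begin{equation}\label{eq:I}
I=\av\log\det\left(\vec I+\bGhat\bGhat^\dagger\right).
\end{equation}
Its mean does not depend on the delays. In \cite{MS} the band is sampled at $M$ equally spaced frequencies. Since $I$ is an average of rotated $M$-point means, all of which have the same law, every such mean has variance at least $\Var(I)$.

\subsection{Variance and Narrowband Angles}
\label{sec:variance}

The saddle-point equations of \cite{MS} are
\begin{align}
t_l&=\tfrac1\nt\Tr{\vec R_l\vec X},&\vec X&=\Big(\vec I+\sum_lr_l\vec R_l\Big)^{-1},\nonumber\\
r_l&=\tfrac1\nt\Tr{\vec T_l\vec Y},&\vec Y&=\Big(\vec I+\sum_lt_l\vec T_l\Big)^{-1}.\label{eq:saddle}
\end{align}
Eliminating $\vec r$ gives $\vec t=\Phi(\vec t)$, where $\Phi$ is continuous, bounded, positive and increasing, and $\Phi(\gamma\vec t)<\gamma\Phi(\vec t)$ for $\gamma>1$. Hence there is exactly one positive solution; see also \cite{DL}. Define the $L\times L$ matrices
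\begin{align*}
(\vec M_r)_{ll'}&=\tfrac1\nt\Tr{\vec R_l\vec X\vec R_{l'}\vec X},\\
(\vec M_t)_{ll'}&=\tfrac1\nt\Tr{\vec T_l\vec Y\vec T_{l'}\vec Y}.
\end{align*}
They are positive semidefinite, with nonnegative entries and positive diagonals. Put $\vec D(z)=\mathrm{diag}(z^{m_l})$ and $\vec B(z)=\vec M_r^{1/2}\vec D(z)\vec M_t^{1/2}$. For a continuous band, the \emph{large-array variance} of \cite{MS} is
\begin{equation}\label{eq:V}
V=-\av\log\det\left(\vec I-\vec B^\dagger\vec B\right).
\end{equation}

This quantity is finite. Writing $\vec X=\vec X\vec X^{-1}\vec X$ in (\ref{eq:saddle}) gives
\begin{equation}\label{eq:ward}
(\vec M_r\vec r)_l=t_l-\tfrac1\nt\Tr{\vec R_l\vec X^2}\le(1-\lambda_{\min}(\vec X))\,t_l,
\end{equation}
and similarly $\vec M_t\vec t\le\vec r$. Thus $\vec M_r\vec M_t$ has spectral radius at most $1-\lambda_{\min}(\vec X)$. On the circle it dominates $\vec M_r\vec D\vec M_t\vec D^\dagger$ entrywise, so $\|\vec B\|^2\le1-\lambda_{\min}(\vec X)<1$.

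We define the \emph{narrowband angles} $\pi/2>\Theta_1\ge\dots\ge\Theta_L\ge0$ by letting $\sin\Theta_i$ be the singular values of $\vec B(1)$. If all delays coincide, then $V=\sum_ih(\Theta_i)$.

The nonzero angles depend only on the law of $\bG$, and not on its division into paths. Indeed, (\ref{eq:saddle}) says that $\vec X^{-1}=\vec I+\langle\bG\vec Y\bG^\dagger\rangle$ and $\vec Y^{-1}=\vec I+\langle\bG^\dagger\vec X\bG\rangle$. Moreover, $\vec M_r$ and $\vec M_t$ are the Gram matrices of the families $\vec X^{1/2}\vec R_l\vec X^{1/2}/\sqrt\nt$ and $\vec Y^{1/2}\vec T_l\vec Y^{1/2}/\sqrt\nt$. Therefore $\vec B(1)$ has the same nonzero singular values as the linear map
\[
\vec W\mapsto\vec X^{1/2}\langle\bG\vec Y^{1/2}\vec W\vec Y^{1/2}\bG^\dagger\rangle\vec X^{1/2}.
\]

\subsection{Special Case: Common Correlation}
For the channel (\ref{eq:common}), $\vec M_r$ has constant entries and $\vec M_t$ is proportional to $(p_mp_{m'})$. There is one nonzero angle $\Theta$, and $V$ equals
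\begin{equation}\label{eq:Vp}
V(\Theta,p)=-\av\log\left(1-\sin^2\Theta\,|\hat p|^2\right).
\end{equation}
For square uncorrelated arrays at SNR $\rho$, that is $\vec R=\vec I$ and $\vec T=\rho\vec I$, one finds \cite{MS}
\begin{equation}\label{eq:iid}
\sin\Theta=\frac{\sqrt{1+4\rho}-1}{\sqrt{1+4\rho}+1}.
\end{equation}
Thus every angle in $(0,\pi/2)$ occurs, and $\pi/2$ is the high-SNR limit. We take (\ref{eq:Vp}) as a definition for all $0<\Theta\le\pi/2$ and all profiles, including those of infinite support.

\subsection{Relation to Outage}
The next statement is the prediction of \cite{MS}. So that our conclusions do not rest on the replica method, we prove it with standard Gaussian tools in Appendix \ref{app:variance}.

\begin{proposition}\label{prop:clt}
Fix $L$ and the delays, and let $\nt\to\infty$ with $\nr/\nt$ tending to a limit in $(0,\infty)$. Let $\vec R_l$, $\vec T_l$ be positive definite, with norms bounded above and normalized traces bounded away from zero. Then $\Var(I)=V+o(1)$, and $(I-\langle I\rangle)/\sqrt V$ converges in law to ${\cal N}(0,1)$.
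\end{proposition}

Hence the rate at a fixed outage probability below $1/2$ is $\langle I\rangle-\gamma\sqrt V+o(1)$, where $\gamma>0$ is a normal quantile. For given narrowband statistics, the best outage rate corresponds to the least $V$.

\section{Mathematical Framework}
\label{sec:framework}

\subsection{Lattice Factorization}
Let $\bLam(z)=\mathrm{diag}(\vec I_L,z\vec I_L)$. The following lemma is classical \cite{Vaidyanathan,Tsai,AMT}. We include the proof because we need its individual steps.

\begin{lemma}\label{lem:lattice}
Let $\vec B$ be an $L\times L$ polynomial of degree less than $N$ with $\|\vec B\|<1$ on the circle. There are a polynomial $\vec A$ and unitary $2L\times2L$ matrices $\vec U_0,\dots,\vec U_{N-1}$ such that
\begin{equation}\label{eq:lattice}
\begin{bmatrix}\vec A\\ \vec B\end{bmatrix}
=\vec U_0\bLam\vec U_1\bLam\cdots\bLam\vec U_{N-1}\begin{bmatrix}\vec I_L\\ \vec 0\end{bmatrix}
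\end{equation}
and, with $\vec C_k$ the upper left $L\times L$ block of $\vec U_k$,
\begin{equation}\label{eq:sumrule}
\av\log\det(\vec I-\vec B^\dagger\vec B)=\sum_k\log|\det\vec C_k|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By the matrix Fej\'er--Riesz theorem there is a polynomial $\vec A$ of degree less than $N$, invertible on the closed unit disc, with $\vec A^\dagger\vec A=\vec I-\vec B^\dagger\vec B$ on the circle. Let $\vec P$ be the left side of (\ref{eq:lattice}). Then $\vec P^\dagger\vec P=\vec I$ on the circle and $\vec P(0)$ has full rank.

If $N=1$, complete $\vec P$ to a unitary matrix. Otherwise choose $\vec U_0$ so that the lower block of $\vec U_0^\dagger\vec P(0)$ vanishes. Then
\[
\vec U_0^\dagger\vec P=\begin{bmatrix}\vec A'\\ z\vec B'\end{bmatrix}
\]
with $\vec A'(0)$ invertible and $\deg\vec B'<N-1$. The coefficient of $z^{N-1}$ in $\vec P^\dagger\vec P=\vec I$ gives $\vec A'(0)^\dagger\vec A'_{N-1}=\vec 0$. Hence $\deg\vec A'<N-1$, and induction yields (\ref{eq:lattice}).

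At $z=0$ we get $\vec A(0)=\vec C_0\cdots\vec C_{N-1}$. The mean value property of $\log|\det\vec A|^2$ now gives (\ref{eq:sumrule}).
\end{IEEEproof}

\subsection{The Angles of a Profile}
\label{sec:angles}
For $L=1$ we use the rotations
\[
\vec U_k=\begin{bmatrix}\cos\theta_k&-\sin\theta_k\\ \sin\theta_k&\cos\theta_k\end{bmatrix},
\]
and say that the angles $\theta_k$ \emph{generate} the polynomials $a,b$ in (\ref{eq:lattice}). For a general real polynomial $b$ the angles have both signs. This does not happen for a power profile.

\begin{theorem}\label{thm:angles}
Let $0<\Theta\le\pi/2$ and let $p$ be a profile with $N$ taps. Then $b=\sin\Theta\,\hat p$ is generated by angles $\theta_0,\dots,\theta_{N-1}$ that satisfy
\begin{equation}\label{eq:angles}
\theta_k\ge0,\quad\sum_k\theta_k=\Theta,\quad V(\Theta,p)=\sum_kh(\theta_k).
\end{equation}
\end{theorem}
\begin{IEEEproof}
First let $\Theta<\pi/2$. Take the spectral factor $a$ of Lemma \ref{lem:lattice} with $a(0)>0$. It is real and has no zero in $[0,1]$, so $a(1)=\cos\Theta$.

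We find the signs of its coefficients as in the Wiener--Hopf factorization of a random walk. The Fourier coefficients $c_k$ of $-\log(1-|b|^2)=\sum_j|b|^{2j}/j$ are nonnegative. Hence so are the Taylor coefficients of
\[
1/a=\exp\Big(c_0/2+\sum_{k\ge1}c_kz^k\Big).
\]
On the circle $a=1/\bar a-|b|^2/\bar a$, and $1/\bar a$ has no positive frequencies. It follows that $a_k\le0$ for all $k\ge1$.

The first step in Lemma \ref{lem:lattice} is the rotation by $\theta_0=\arctan(b_0/a_0)\in[0,\pi/2)$. For $0\le\phi\le\theta_0$ put
\[
a^\phi=a\cos\phi+b\sin\phi,\qquad b^\phi=b\cos\phi-a\sin\phi .
\]
All coefficients of $b^\phi$ are nonnegative. Thus on the circle
\[
|b^\phi|\le b^\phi(1)=\sin(\Theta-\phi)<1 .
\]
In particular $\theta_0\le\Theta$. Since $|a^\phi|^2+|b^\phi|^2=1$, no $a^\phi$ vanishes on the circle. By the argument principle, $a^{\theta_0}$ has no zero in the closed disc.

The pair $(a^{\theta_0},b^{\theta_0}/z)$ therefore has the same properties as $(a,b)$, with one tap fewer and the angle $\Theta-\theta_0$, which may be zero. With one tap left, the last rotation is by the remaining angle. This proves the first two statements in (\ref{eq:angles}), and the third is (\ref{eq:sumrule}).

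For $\Theta=\pi/2$, let $\Theta$ increase to $\pi/2$ along a sequence on which the $\theta_k$ converge, and use monotone convergence in (\ref{eq:Vp}).
\end{IEEEproof}

Conversely, take angles $\theta_k\in[0,\pi/2)$ with sum $\Theta\in(0,\pi/2]$, and put $\tau_k=\tan\theta_k$. They generate a polynomial with $b(1)=\sin\Theta$. Expanding (\ref{eq:lattice}) shows that its coefficients are
\begin{align}
b_m&=\Big(\prod_k\cos\theta_k\Big)\sum_{j\ge0}(-1)^jS_j(m),\label{eq:expand}\\
S_j(m)&=\sum_{\substack{k_1<\dots<k_{2j+1}\\ k_1-k_2+\dots+k_{2j+1}=m}}\tau_{k_1}\cdots\tau_{k_{2j+1}} .\nonumber
\end{align}
These may be negative, so positivity has to be checked for each construction. When it holds, $p_m=b_m/\sin\Theta$ is a profile. The inequality $\av\log|a|\ge\log|a(0)|$ then gives
\begin{equation}\label{eq:converse}
V(\Theta,p)\le\sum_kh(\theta_k).
\end{equation}

\subsection{Delay Moments}
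Let $x_k=\theta_0+\dots+\theta_k$. Define a symmetric kernel on $[0,\Theta]$ by
\begin{equation}\label{eq:kappa}
\kappa(x,y)=\frac{\sin2x\,\sin2(\Theta-y)}{4\sin^2\Theta},\qquad x\le y .
\end{equation}

\begin{lemma}\label{lem:moments}
Suppose that $N$ nonnegative angles with sum $\Theta\in(0,\pi/2]$ generate $b=\sin\Theta\,\hat p$ for a profile $p$. Then
\begin{align}
\mu&=\frac1{\sin\Theta}\sum_{k=0}^{N-2}\cos x_k\,\sin(\Theta-x_k),\label{eq:mu}\\
\sigma^2&=\sum_{j,k=0}^{N-2}\kappa(x_j,x_k).\label{eq:sigma}
\end{align}
The kernel $\kappa$ is positive semidefinite.
\end{lemma}
\begin{IEEEproof}
Put $z=e^s$ in (\ref{eq:lattice}) and differentiate at $s=0$. Each derivative inserts the projection $\mathrm{diag}(0,1)$ after some $\vec U_k$ with $k\le N-2$, and the rotations between insertions combine. One insertion gives (\ref{eq:mu}). Two insertions, at partial sums $x\le y$, contribute $\cos x\cos(y-x)\sin(\Theta-y)$ to $\sin\Theta\sum_mm^2p_m$. Subtracting $\mu^2$ and using
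\[
\sin\Theta\cos(y-x)-\sin(\Theta-x)\cos y=\sin x\cos(\Theta-y)
\]
gives (\ref{eq:sigma}).

The kernel vanishes if either argument is an endpoint. Elsewhere it equals $u(x)u(y)\min\{g(x),g(y)\}$, where $u(x)=\sin2(\Theta-x)/(2\sin\Theta)$ and $g(x)=\sin2x/\sin2(\Theta-x)$ is positive and nondecreasing. Such a kernel is positive semidefinite.
\end{IEEEproof}

\section{Analysis of Results}
\label{sec:results}

\subsection{Least Variance with $N$ Taps}
\label{sec:taps}

\begin{theorem}\label{thm:taps}
Let $N\ge2$.

(a) Every channel (\ref{eq:channel}) with $N$ taps satisfies
\begin{equation}\label{eq:speed}
V\ge-2N\sum_i\log\cos(\Theta_i/N).
\end{equation}

(b) For $0<\Theta\le\pi/2$, the minimum of $V(\Theta,p)$ over profiles with $N$ taps is $-2N\log\cos\theta$, where $\theta=\Theta/N$. It is attained only by
\begin{equation}\label{eq:pstar}
p^*_m=\frac{\cos^N\theta}{\sin\Theta}\sum_{j\ge0}(-1)^j\binom mj\binom{N-1-m}j\tan^{2j+1}\theta ,
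\end{equation}
for $0\le m<N$, and these powers are all positive.

(c) Every finite list of angles in $(0,\pi/2)$ is the list of nonzero angles of a channel with equality in (\ref{eq:speed}).
\end{theorem}
\begin{IEEEproof}
(a) Apply Lemma \ref{lem:lattice} to $\vec B$. Let ${\cal E}_{-1}\subset\mathbb C^{2L}$ be the span of the first $L$ coordinates, and let ${\cal E}_k=\vec U_0\cdots\vec U_k{\cal E}_{-1}$. Let $\theta_{k1}\ge\dots\ge\theta_{kL}$ be the principal angles between ${\cal E}_{k-1}$ and ${\cal E}_k$. Their cosines are the singular values of $\vec C_k$, so (\ref{eq:sumrule}) reads $V=\sum_{k,i}h(\theta_{ki})$. By (\ref{eq:lattice}) at $z=1$, the principal angles between ${\cal E}_{-1}$ and ${\cal E}_{N-1}$ are the $\Theta_i$.

For each $j$, the sum of the $j$ largest principal angles is a metric on the subspaces of a given dimension \cite{Qiu}. With $\bar\theta_i=N^{-1}\sum_k\theta_{ki}$, the triangle inequality gives
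\[
\sum_{i\le j}\Theta_i/N\le\sum_{i\le j}\bar\theta_i,\qquad j=1,\dots,L.
\]
This is weak majorization. As $h$ is convex and increasing,
\[
V\ge N\sum_ih(\bar\theta_i)\ge N\sum_ih(\Theta_i/N).
\]

(b) Theorem \ref{thm:angles} and strict convexity give $V(\Theta,p)\ge Nh(\theta)$, and equality forces all $\theta_k=\theta$. For these angles we count the terms of $S_j(m)$. They correspond to a division of $m$ into $k_1\ge0$ and $j$ positive gaps, together with a division of $N-1-m$ into $j$ positive gaps and $N-1-k_{2j+1}\ge0$. There are $\binom mj\binom{N-1-m}j$ of them, which gives (\ref{eq:pstar}).

Since $\tan\theta\le4\theta/\pi\le2/N$, the ratio of successive terms in (\ref{eq:pstar}) has modulus at most
\[
m(N-1-m)\tan^2\theta\le(N-1)^2/N^2<1 .
\]
The alternating sum is therefore positive, and (\ref{eq:converse}) shows that $p^*$ attains the bound.

(c) Take a block-diagonal channel with one independent uncorrelated square block for each angle. Choose its SNR by (\ref{eq:iid}) and its profile by (\ref{eq:pstar}). Equations (\ref{eq:saddle}) and (\ref{eq:V}) separate over the blocks.
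\end{IEEEproof}

For $N\ge3$ we have $p_1^*/p_0^*=1-(N-2)\tan^2\theta<1$, so equal tap powers are not optimal at any angle. For example, at $N=3$ and $\Theta=\pi/2$ the optimum is $(3/8,1/4,3/8)$, with variance $3\log(4/3)\approx0.863$. The flat profile is close to it, with $\log(9/(2+\sqrt3))\approx0.880$. As $N\to\infty$ with $m/N\to x$, (\ref{eq:pstar}) gives
\[
Np_m^*\to\frac{\Theta}{\sin\Theta}\,J_0\Big(2\Theta\sqrt{x(1-x)}\Big),
\]
where $J_0$ is the Bessel function. The least variance is then asymptotic to $\Theta^2/N$.

\subsection{Mean Delay and RMS Delay Spread}
\label{sec:moments}

Delay spread is more often specified by $\mu$ or $\sigma$ than by a number of taps. Define
\begin{equation}\label{eq:K1}
K_1(\Theta)=\frac1{\sin\Theta}\left(\int_0^\Theta\sqrt{\cos x\sin(\Theta-x)}\,dx\right)^2 .
\end{equation}
Next let $W(u)=1-u^4+c(1-u)$, and define $c\ge0$ and $E$ by
\begin{equation}\label{eq:c}
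\Theta=2\int_0^1\frac{u\,du}{\sqrt{W(u)}},\qquad E=2\int_0^1\frac{u^2\,du}{\sqrt{W(u)}} .
\end{equation}
The first expression decreases continuously from $\pi/2$ to $0$ as $c$ goes from $0$ to $\infty$, so $c$ is determined by $\Theta$. Put
\begin{equation}\label{eq:K2}
K_2(\Theta)=\sqrt{\lambda E^3},\qquad
\lambda=\begin{cases}c^{-1}\cot\Theta,&\Theta<\pi/2,\\ E/4,&\Theta=\pi/2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:moments}
Let $0<\Theta\le\pi/2$. Every profile for which the relevant moment is finite satisfies
\begin{equation}\label{eq:uncertainty}
V(\Theta,p)\ge\frac{K_1(\Theta)}{\mu+1},\qquad
V(\Theta,p)\ge\frac{K_2(\Theta)}{\sigma+1/2}.
\end{equation}
Both constants are best possible. In each inequality, the ratio of the two sides tends to $1$ along a sequence of profiles whose moment tends to infinity.
\end{theorem}
\begin{IEEEproof}
Suppose first that $p$ has $N$ taps, and take the angles of Theorem \ref{thm:angles}. Let $f:[0,\Theta]\to[0,1]$ be continuous and unimodal. The points $x_0,\dots,x_{N-2}$ cut $[0,\Theta]$ into intervals of lengths $\theta_k$. On one interval that contains the mode, bound $f$ by $1$. On every other interval, bound it by its value at the endpoint nearer to the mode. Each $x_k$ is used once. The Cauchy--Schwarz inequality and $\theta^2\le h(\theta)$ give
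\begin{equation}\label{eq:cs}
\left(\int_0^\Theta f\,dx\right)^2\le V(\Theta,p)\Big(1+\sum_{k=0}^{N-2}f(x_k)^2\Big).
\end{equation}
The first inequality follows from (\ref{eq:mu}) on choosing the decreasing function
\[
f_1(x)=\sqrt{\cos x\sin(\Theta-x)/\sin\Theta}.
\]

For the second, define $f_2$ on $[0,\Theta/2]$ by
\[
x=\int_0^{f_2(x)}\frac{u\,du}{\sqrt{W(u)}},
\]
and extend it symmetrically about $\Theta/2$. Then $f_2$ is unimodal, $f_2(\Theta/2)=1$ and $\int f_2\,dx=E$. The measure $\nu_*=dx/f_2$ is finite. The function $y=f_2^2$ has $y'=\pm2\sqrt{W(f_2)}$, and so
\begin{equation}\label{eq:ode}
-y''-4y=c/f_2,\qquad y(0)=y(\Theta)=0 .
\end{equation}
For $\Theta<\pi/2$, the Green function of this boundary problem is $\kappa\tan\Theta$. For $\Theta=\pi/2$ we have $y=\sin2x$ and $\kappa(x,x')=y(x)y(x')/4$. In both cases
\begin{equation}\label{eq:green}
\int\kappa(x,x')\,d\nu_*(x')=\lambda f_2(x)^2 .
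\end{equation}

By Lemma \ref{lem:moments}, $(\nu,\nu')=\iint\kappa\,d\nu\,d\nu'$ is a positive semidefinite form on measures. Let $\nu=\sum_{k\le N-2}\delta_{x_k}$ and $\nu_0=\delta_{\Theta/2}$. Then $(\nu,\nu)=\sigma^2$, $(\nu_0,\nu_0)=1/4$ and $(\nu_*,\nu_*)=\lambda E$. Therefore
\begin{align*}
\lambda\Big(1+\sum_kf_2(x_k)^2\Big)&=(\nu_0,\nu_*)+(\nu,\nu_*)\\
&\le(\sigma+1/2)\sqrt{\lambda E}.
\end{align*}
Inserting this in (\ref{eq:cs}) proves the second inequality.

If $p$ has infinite support, let $p^{(N)}$ be its normalized restriction to $m<N$, and let $s_N=\sum_{m<N}p_m$. Finite moments converge under this truncation. Also, $s_N^2(1-\sin^2\Theta\,|\hat p^{(N)}|^2)$ equals
\[
s_N^2\cos^2\Theta+\sin^2\Theta\sum_{m,m'<N}p_mp_{m'}(1-\mathrm{Re}\,z^{m-m'}),
\]
which increases with $N$ and has an integrable logarithm for large $N$. So $V(\Theta,p^{(N)})\to V(\Theta,p)$, and both inequalities pass to the limit. Sharpness is proved in Appendix \ref{app:sharp}.
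\end{IEEEproof}

As $\Theta\to0$ we have $K_1\sim4\Theta^2/9$ and $K_2\sim3\Theta^2/(5\sqrt5)$. These are the constants of the quadratic problem, the second being that of the Epanechnikov kernel \cite{Epanechnikov}. At the other end,
\[
K_1(\pi/2)=1,\qquad K_2(\pi/2)=\frac{\Gamma(3/4)^4}{\pi}\approx0.718 .
\]

\subsection{The Exponential Power Delay Profile}
\label{sec:exp}

The exponential profile serves in \cite{MS} as a realistic example. At $\Theta=\pi/2$ it is also extremal, for every value of the mean delay.

\begin{theorem}\label{thm:exp}
If $0<\mu<\infty$, then
\begin{equation}\label{eq:exp}
V(\pi/2,p)\ge\log(1+1/\mu).
\end{equation}
Equality holds if and only if $p_m=(1-q)q^m$ with $q=\mu/(1+\mu)$.
\end{theorem}
\begin{IEEEproof}
Let $g(z)=z\hat p(z)$. The function $(1+g)/(1-g)$ has positive real part in the disc and equals $1$ at the origin. Its Herglotz measure is thus a probability measure. The absolutely continuous part has density $w=(1-|\hat p|^2)/|1-g|^2$, and the mass at $z=1$ is
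\[
\lim_{x\uparrow1}\frac{1-x}{1+x}\cdot\frac{1+g(x)}{1-g(x)}=\frac1{1+\mu}.
\]
Since $1-g$ has positive real part it is an outer function, so $\av\log|1-g|=0$. By Jensen's inequality,
\[
e^{-V(\pi/2,p)}=\exp\av\log w\le\av w\le\frac\mu{1+\mu}.
\]
Equality requires that $w$ be constant and that there be no other singular mass. This determines the measure, and hence $p$. The exponential profile attains equality, because for it $1-|\hat p|^2=q|1-z|^2/|1-qz|^2$ and so $V(\pi/2,p)=-\log q$.
\end{IEEEproof}

For this profile $\sigma V(\pi/2,p)\to1$ as $q\to1$. By Theorem \ref{thm:moments}, it is therefore about $39\%$ above the optimum when the rms spread is the constraint.

\subsection{Path-Dependent Spatial Correlations}
\label{sec:space}

The scalar bounds extend to the general model through an effective profile. Let $s=\sin\Theta_1$, which is positive. By the Perron--Frobenius theorem, $\vec M_r\vec M_t$ has a nonnegative eigenvector $\vec u$ with eigenvalue $s^2$. Put $\vec v=\vec M_t\vec u/s$ and normalize so that $\vec u^T\vec v=1$. Define
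\[
p^{\rm eff}_m=\sum_{l:\,m_l=m}u_lv_l .
\]

\begin{theorem}\label{thm:space}
Every channel (\ref{eq:channel}) satisfies $V\ge V(\Theta_1,p^{\rm eff})$. If the narrowband channel has i.i.d. entries, one can take $p^{\rm eff}_m$ to be the fraction of the received power that arrives with delay $m$.
\end{theorem}
\begin{IEEEproof}
We have $\vec M_t\vec u=s\vec v$ and $\vec M_r\vec v=s\vec u$. Hence $\vec M_r^{1/2}\vec v/\sqrt s$ and $\vec M_t^{1/2}\vec u/\sqrt s$ are unit vectors. The matrix element of $\vec B(z)$ between them is $s\,\vec u^T\vec D(z)\vec v=s\,\hat p^{\rm eff}(z)$. Thus
\[
\det(\vec I-\vec B^\dagger\vec B)\le1-\|\vec B\|^2\le1-s^2|\hat p^{\rm eff}|^2 .
\]

In the i.i.d. case, $\vec X$, $\vec Y$, $\sum_l\vec R_l\Tr{\vec T_l}$ and $\sum_l\vec T_l\Tr{\vec R_l}$ are multiples of the identity. So $u_l\propto\Tr{\vec R_l}$ defines an eigenvector, with $v_l\propto\Tr{\vec T_l}$. Being positive, it belongs to the spectral radius. Finally, $u_lv_l$ is proportional to the power of path $l$.
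\end{IEEEproof}

Among all channels with white narrowband statistics, a given SNR and a given power profile, the one with white paths thus has the least $V$.

\subsection{Finite Arrays}
\label{sec:finite}

So far $\Theta=\pi/2$ has appeared only as a limit. We now show that it is also the worst case for finite systems.

\begin{theorem}\label{thm:finite}
Consider the channel (\ref{eq:common}), and suppose that $\vec R$ or $\vec T$ is a multiple of the identity, of dimension $n$. The other matrix, its dimension and the SNR are arbitrary. Let
\[
I_n^\infty=\av\log\Big|\det\sum_m\sqrt{p_m}\,z^m\vec W_m\Big|^2,
\]
with independent standard $n\times n$ matrices $\vec W_m$. Then, for every convex function $\varphi$,
\begin{equation}\label{eq:cx}
\big\langle\varphi(I-\langle I\rangle)\big\rangle\le\big\langle\varphi(I_n^\infty-\langle I_n^\infty\rangle)\big\rangle .
\end{equation}
Moreover,
\begin{equation}\label{eq:finite}
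\Var(I)\le\sum_{j\ge1}\frac{\min(j,n)}{j^2}\av|\hat p|^{2j}\le V(\pi/2,p).
\end{equation}
The supremum of $\Var(I)$ over all such channels with profile $p$, and over all $n$, equals $V(\pi/2,p)$.
\end{theorem}
\begin{IEEEproof}
After transposing and rescaling we may assume $\vec R=\vec I_n$. Take standard matrices $\vec Z'_m$ of size $n\times n$ and $\boldsymbol\Xi$ of size $\nt\times n$, independent of each other and of the channel. Put
\begin{gather*}
\vec K=\vec T^{1/2}\boldsymbol\Xi/\sqrt\nt,\qquad\boldsymbol\Sigma=\vec I+\vec K^\dagger\vec K,\\
\vec W_m=(\vec Z'_m+\vec Z_m\vec K)\boldsymbol\Sigma^{-1/2}.
\end{gather*}
Given $\boldsymbol\Xi$, the $\vec W_m$ are independent and standard, so we may use them to define $I_n^\infty$. On the other hand,
\[
\sum_m\sqrt{p_m}\,z^m\vec W_m\boldsymbol\Sigma^{1/2}=\sum_m\sqrt{p_m}\,z^m\vec Z'_m+\bGhat(z)\boldsymbol\Xi .
\]
For fixed $z$ and given the channel, the right side has the law of $(\vec I+\bGhat\bGhat^\dagger)^{1/2}$ times a standard matrix. Also $\boldsymbol\Sigma$ is independent of the channel. Taking log-determinants and averaging over $z$, we find that the conditional mean of $I_n^\infty$ given the channel is $I$ plus a constant. Jensen's inequality gives (\ref{eq:cx}).

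The entries of $\sum_m\sqrt{p_m}z^m\vec W_m$ at two frequencies $z,z'$ have correlation $\hat p(z\bar z')$. By Appendix \ref{app:cov}, $\Var(I_n^\infty)$ is therefore the middle term of (\ref{eq:finite}). As $n\to\infty$, it increases to $\sum_jj^{-1}\av|\hat p|^{2j}=V(\pi/2,p)$.

Finally, take $\nt=n$ and $\vec T=\rho\vec I$. By dominated convergence, $I-n\log(\rho/n)\to I_n^\infty$ in mean square as $\rho\to\infty$. This identifies the supremum.
\end{IEEEproof}

The results at $\Theta=\pi/2$ are thus exact minimax statements for this class. In particular, for $N\ge2$ the profile (\ref{eq:pstar}) with $\Theta=\pi/2$ guarantees
\[
\Var(I)\le-2N\log\cos\frac{\pi}{2N}
\]
at every array size and every SNR. No other profile with $N$ taps gives this guarantee.

\section{Conclusion}
\label{sec:conclusion}

We have determined how far a given delay spread can reduce the large-array variance of the mutual information. With a common correlation, the taps divide the narrowband angle among themselves, and each part contributes the variance of a narrowband channel. This gave the exact optimum for a given number of taps, and the sharp constants for a given mean delay or rms spread. The $N$-tap bound holds for arbitrary path correlations.

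Some questions remain open. The lower bounds concern $V$ or the worst case over finite arrays, and we have not found the best profile for one fixed finite array. The bound (\ref{eq:speed}) is sharp for every list of angles, but we have not shown that it is attained for every narrowband covariance. We also do not know whether $\Var(I)\le V(\pi/2,p)$ holds for finite arrays that are correlated at both ends.

\appendices

\section{Proof of Proposition \ref{prop:clt}}
\label{app:variance}

Write $n=\nt$ and
\[
\vec H=\begin{bmatrix}\vec I&\bG\\-\bG^\dagger&\vec I\end{bmatrix},\qquad\vec S=\vec H^{-1},\qquad F=\log\det\vec H .
\]
Then $\|\vec S\|\le1$ and $F=\log\det(\vec I+\bG\bG^\dagger)$. We use one result of Dupuy and Loubaton \cite[Props.~1 and 2]{DL}. Under our assumptions, for every deterministic sequence $\vec A$ of bounded norm,
\[
\Tr{\vec A\big(\langle(\vec I+\bG\bG^\dagger)^{-1}\rangle-\vec X\big)}={\cal O}(1/n).
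\]
Take $\vec A$ to be the difference itself, and apply the same result to $\bG^\dagger$. The off-diagonal blocks of $\langle\vec S\rangle$ vanish by phase symmetry. Hence
\begin{equation}\label{eq:DL}
\|\langle\vec S\rangle-\mathrm{diag}(\vec X,\vec Y)\|_F\to0 .
\end{equation}

Regard $F$ as a function of the entries of the $\vec Z_l$. It is invariant under a common phase, so its complex Hermite expansion contains only terms of bidegree $(j,j)$. The substitution $\vec Z_l\to z^{m_l}\vec Z_l$ multiplies each term by a power of $z$, and the average over $z$ keeps the terms with power zero. Therefore $\Var(I)=\sum_{j\ge1}v_j$, where
\[
v_j=\frac1{(j!)^2}\sum_{m(\alpha)=m(\beta)}\left|\langle\partial_\alpha\bar\partial_\beta F\rangle\right|^2 .
\]
Here $\alpha,\beta$ are ordered $j$-tuples of entries, and $m(\alpha)$ is the sum of their path delays. The gradient of $F$ has norm ${\cal O}(1)$. Its mean square norm bounds $\sum_jjv_j$, so the tails of the series are uniformly small.

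Now fix $j$. Each first derivative of $\vec H$ is $n^{-1/2}$ times a constant rank-one matrix in an off-diagonal block. Up to sign, $\partial_\alpha\bar\partial_\beta F$ is a sum over the cyclic orders of the $2j$ derivatives. Each term is the trace of the product of these rank-one matrices, with a factor $\vec S$ between neighbors.

Write the squared modulus of the mean with an independent copy $\vec S'$, and sum over row and column indices at fixed path labels. A pair $\pi,\pi'$ of cyclic orders gives $n^{-2j}$ times a product of traces of matrices of bounded norm, with one trace for each cycle of $\pi^{-1}\pi'$. Pairs with $\pi\ne\pi'$ thus contribute ${\cal O}(1/n)$.

For $\pi=\pi'$ we obtain $2j$ factors of the form
\[
n^{-1}\Tr{\vec P\vec S_{ab}\vec P'(\vec S'_{ab})^\dagger},
\]
where $\vec P,\vec P'$ are correlation matrices and $\vec S_{ab}$ is a block of $\vec S$. Each factor is bounded and has Lipschitz constant ${\cal O}(1/n)$. By the Gaussian Poincar\'e inequality it may be replaced by its mean. By (\ref{eq:DL}) only diagonal blocks then remain, and they give entries of $\vec M_r$ and $\vec M_t$. All blocks are diagonal exactly when $\partial$ and $\bar\partial$ alternate, which happens for $j!(j-1)!$ cyclic orders. Hence
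\[
v_j=\frac1j\av\Tr{(\vec M_r\vec D\vec M_t\vec D^\dagger)^j}+o(1).
\]
The main terms sum to $V$. Their tails are uniformly small by (\ref{eq:ward}), because $r_l\le\|\vec T_l\|$ keeps $\lambda_{\min}(\vec X)$ away from zero. This proves $\Var(I)=V+o(1)$. Also $V\ge(\vec M_r)_{11}(\vec M_t)_{11}$, which is bounded away from zero.

Finally, the second derivative of $F$ in a unit direction is $-\mathrm{Tr}\{(\vec S\dot{\vec H})^2\}={\cal O}(1/n)$. Thus $I$, as a function of real standard Gaussian variables, has gradient norm at most $k_1={\cal O}(1)$ and Hessian norm at most $k_2={\cal O}(1/n)$. Chatterjee's second-order Poincar\'e inequality \cite{Chatterjee} bounds its total variation distance from the normal law of equal mean and variance by $2\sqrt5\,k_1k_2/\Var(I)$. This tends to zero.

\section{Sharpness in Theorem \ref{thm:moments}}
\label{app:sharp}

The constant $K_1(\pi/2)=1$ is sharp by Theorem \ref{thm:exp}. In all other cases let $f$ be $f_1$ or $f_2$, respectively. Then $s_*=\int_0^\Theta dx/f$ is finite. Define $x(s)$ on $[0,s_*]$ by $s=\int_0^{x(s)}dx/f$, so that $\dot x=f(x)$. With $\epsilon=s_*/N$, take the angles
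\[
\theta_k=x((k+1)\epsilon)-x(k\epsilon),\qquad0\le k<N .
\]
They sum to $\Theta$ and satisfy $\theta_k\le\epsilon$. In particular $\tau_k=(1+o(1))\theta_k$ uniformly in $k$ as $N\to\infty$.

Suppose for the moment that these angles generate a profile. By Riemann sums, (\ref{eq:converse}) gives
\[
V(\Theta,p)\le(1+o(1))\,\epsilon\int_0^\Theta f\,dx .
\]
Lemma \ref{lem:moments} gives $\epsilon\mu\to\int f_1\,dx$ in the first case, and $\epsilon^2\sigma^2\to(\nu_*,\nu_*)=\lambda E$ in the second. These limits match (\ref{eq:uncertainty}).

It remains to prove that $b_m\ge0$ for all $m$ when $N$ is large. In (\ref{eq:expand}) we have $S_0(m)=\tau_m$, so it is enough to show
\begin{equation}\label{eq:goal}
\sum_{j\ \rm odd}S_j(m)\le\tau_m .
\end{equation}
Note that every term of $S_j(m)$ with $j\ge1$ has $k_1<m<k_{2j+1}$. Write $\Theta'=\sum_k\tau_k$, which tends to $\Theta\le\pi/2$. All $o(1)$ terms below are uniform in $m$.

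\subsubsection{Mean delay}
The function $f_1$ is decreasing. It is also concave, being the geometric mean of two nonnegative concave functions. Since $(\log\dot x)^{\textstyle\cdot}=f_1'(x)$, the speed $\dot x$ is decreasing and log-concave. Convolution with an interval preserves log-concavity, so the sequence $\theta_k$ has both properties.

In $S_1(m)$ we have $k_1+k_3=m+k_2$, with $m$ and $k_2$ between $k_1$ and $k_3$. Thus $\theta_{k_1}\theta_{k_3}\le\theta_m\theta_{k_2}$, and
\[
S_1(m)\le(1+o(1))\,\tau_m\sum_kk\theta_k^2 .
\]
The ratio $f_1(x)/\cos x=(1-\cot\Theta\tan x)^{1/2}$ is decreasing. Hence the last sum converges to
\[
\iint_{x'<x<\Theta}\frac{f_1(x)}{f_1(x')}\,dx'dx\le\int_0^{\pi/2}\frac{1-\sin x'}{\cos x'}\,dx'=\log2 .
\]
For $j\ge3$, the last index is determined by the others and $\tau_{k_{2j+1}}\le\tau_m$. So $S_j(m)\le\tau_m\Theta'^{\,2j}/(2j)!$, and these terms total less than $0.03\,\tau_m$ for large $N$. Since $\log2+0.03<1$, (\ref{eq:goal}) follows.

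\subsubsection{RMS delay spread}
By (\ref{eq:ode}), $f_2^2$ is concave. With $\xi=\min(x,\Theta-x)/\Theta$ we therefore have $f_2(x)\ge\sqrt{2\xi}$, and
\[
\frac{x(\Theta-x)}{f_2(x)}\le\Theta^2(1-\xi)\sqrt{\xi/2}\le\frac{\pi^2}4\sqrt{\frac2{27}}<0.68 .
\]
By the mean value theorem, $\theta_m=\epsilon f_2(x)$ for some $x$ with $\sum_{k<m}\theta_k\le x\le\sum_{k\le m}\theta_k$.

In $S_j(m)$ with $j\ge1$, the index $k_2$ is determined by the others. Bound its factor by $\tan\epsilon$. Then sum separately over $k_1<m$, over $k_{2j+1}>m$, and over the remaining $2j-2$ ordered indices. This gives
\[
S_j(m)\le(1+o(1))\,\epsilon\,x(\Theta-x)\frac{\Theta'^{\,2j-2}}{(2j-2)!},
\]
with $o(1)$ independent of $j$. The sum of the last fraction over odd $j$ tends to a limit of at most $\frac12\cosh(\pi/2)<1.26$. Since $0.68\times1.26<1$, (\ref{eq:goal}) follows for large $N$.

\section{Covariance of Log-Determinants}
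\label{app:cov}

Let $\vec W$ and $\vec W'$ be standard $n\times n$ matrices with $\vec W'=\phi\vec W+(1-|\phi|^2)^{1/2}\vec W''$, where $\vec W''$ is standard and independent of $\vec W$. We show that the covariance of $\log|\det\vec W|^2$ and $\log|\det\vec W'|^2$ is
\begin{equation}\label{eq:cov}
\sum_{j\ge1}\frac{\min(j,n)}{j^2}|\phi|^{2j}.
\end{equation}
High-SNR variances of this kind were computed in \cite{McKay}. We derive the series in the form needed here.

The eigenvalues $\lambda_i$ of $\vec W\vec W^\dagger$ have density proportional to $\prod_{i<k}(\lambda_i-\lambda_k)^2e^{-\sum\lambda_i}$. Let $L_k$ be the Laguerre polynomials, and let ${\cal A}_0=\{0,\dots,n-1\}$. For each set ${\cal A}$ of $n$ nonnegative integers put
\[
\psi_{\cal A}=\frac{\det[L_k(\lambda_i)]_{k\in{\cal A}}}{\det[L_k(\lambda_i)]_{k\in{\cal A}_0}} .
\]
These functions are an orthonormal basis of the symmetric polynomials, graded by the degree $j=\sum_{k\in{\cal A}}k-\binom n2$. As a polynomial in the entries of $\vec W$ and their conjugates, $\psi_{\cal A}$ has degree $2j$. It is orthogonal to every polynomial of lower degree, since averaging such a polynomial over left and right unitary rotations gives a symmetric polynomial in the $\lambda_i$ of degree below $j$. So $\psi_{\cal A}$ is a combination of Hermite polynomials of degree $2j$. It does not depend on the phase of $\vec W$, and Mehler's formula gives
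\[
\langle\psi_{\cal A}(\vec W)\psi_{{\cal A}'}(\vec W')\rangle=\delta_{{\cal A}{\cal A}'}|\phi|^{2j}.
\]

Expand the determinants to compute the coefficient of $\psi_{\cal A}$ in $\sum_i\log\lambda_i$ for ${\cal A}\ne{\cal A}_0$. It vanishes unless ${\cal A}$ is obtained from ${\cal A}_0$ by replacing one $k<n$ with one $k'\ge n$. In that case it is, up to sign,
\[
\int_0^\infty L_kL_{k'}\,e^{-\lambda}\log\lambda\,d\lambda=-\frac1{k'-k}.
\]
To evaluate the integral, use
\[
(k'-k)L_kL_{k'}e^{-\lambda}=\big[\lambda e^{-\lambda}(L_k'L_{k'}-L_kL_{k'}')\big]',
\]
integrate by parts, and apply $L_k'=-\sum_{i<k}L_i$. There are $\min(j,n)$ pairs with $k'-k=j$, which proves (\ref{eq:cov}).

\end{document}
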